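# Concave Poincaré Inequality and the Geometry of Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the Poincaré inequality of a finite symmetric Markov chain persists, up to a factor 24, when squared Euclidean distances are replaced by $\sum_i f(\sigma_i(X-Y))$. Here $X,Y$ are complex matrices of any size and $f:\mathbb R_+\to\mathbb R_+$ is any concave function with $f(0)=0$. For the rank, the inequality holds over all fields of characteristic zero and fails over all others. Frobenius-norm estimates for commutators with unitary matrices transfer in the same way, with a larger absolute constant. We also show that every embedding of the rank distance on $n\times n$ complex matrices into the nuclear norm has distortion at least of order $n$, whereas $\operatorname{rank}(X-Y)^{1/2}$ and $\|X-Y\|_q^{q/2}$, $0<q<2$, embed isometrically into nonpositively curved spaces.

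*Key words and phrases:* Rank metric, Schatten quasinorm, singular values, Poincaré inequality, nonlinear spectral gap, metric cotype, low-rank recovery

*AMS classification:* 15A18, 15A45, 46B85, 90C26.

In low-rank recovery, a matrix $M$ with singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ is commonly penalized by

$$F(M):=\sum_i f(\sigma_i(M)),$$

where $f:\mathbb R_+\to\mathbb R_+$ is concave with $f(0)=0$. Examples are the nuclear norm $\|M\|_1$, the powers $\|M\|_q^q$ of Schatten quasinorms, and the rank itself. The theory rests on showing that inequalities for vectors survive for matrices. A case in point is the concave Mirsky inequality $\sum_i|f(\sigma_i(X))-f(\sigma_i(Y))|\le F(X-Y)$ of Audenaert [2] and Foucart [9]. It implies that $F(X-Y)$ is a distance when $f\ne0$.

That inequality involves three points, namely $0$, $X$, and $Y$. We ask what survives for many points. For real vectors, $\sum_i f(|x_i-y_i|)$ is an $\ell_1$-distance on every finite set, hence a squared Euclidean distance. It therefore obeys the Poincaré inequality

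$$\frac1{N^2}\sum_{k,\ell=1}^N\|z_k-z_\ell\|^2\le\frac1{\gamma N}\sum_{k,\ell=1}^NP_{k\ell}\|z_k-z_\ell\|^2,$$

where $P$ is any symmetric stochastic matrix with spectral gap $\gamma:=1-\lambda_2(P)>0$. For matrices, no such $\ell_1$-representation exists in general, even approximately (see Theorem 5). One may still ask for an absolute constant $C$ such that

$$(1)\qquad \frac1{N^2}\sum_{k,\ell=1}^NF(X_k-X_\ell)\overset{?}{\le}\frac C{\gamma N}\sum_{k,\ell=1}^NP_{k\ell}F(X_k-X_\ell)\qquad\text{for all }X_1,\dots,X_N\in\mathbb C^{n_1\times n_2}.$$

For instance, place matrices on the vertices of an expander graph so that neighbors differ by rank one. The triangle inequality bounds the rank of a typical difference by $\mathcal O(\log N)$, while (1) would bound it by a constant.

For $f(x)=x^q$ with $1\le q\le2$, inequalities of this kind are known. They follow from Hölder estimates for the noncommutative Mazur map [19] by arguments going back to [15, 18], see [17]. Hölder estimates also exist for $q<1$, with constants depending on $q$ [20], but they say nothing about the rank or about bounded penalties. For the rank, the closest result we know is the construction of dimension expanders in characteristic zero by Lubotzky and Zelmanov [14].

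This note establishes (1) for every concave $f$. As in [2, 9], we reduce to hook functions. We then put the matrices in a balanced position, in the spirit of the barycenter argument of Wang and Gromov [23, 10] and of Forster's normalization [8], by minimizing a matrix version of the Cauchy negative log-likelihood (compare [12]). The point we believe to be new is a one-sided constraint on the scale parameter, which forces the normalization to be a low-rank perturbation of the identity.

The proof covers a slightly larger class. We call $f:\mathbb R_+\to\mathbb R_+$ *admissible* if $f(0)=0$ and $s\mapsto f(\sqrt s)$ is concave. Continuity at $0$ is not required. All the concave functions above are admissible, and so is $x^q$ for $0<q\le 2$. The Frobenius norm is written $\|\cdot\|_2$.

**Theorem 1.** Let $f$ be admissible. For any $X_1,\dots,X_N\in\mathbb C^{n_1\times n_2}$, there are vectors $z_1,\dots,z_N$ in a Euclidean space such that

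$$(2)\qquad \|z_k-z_\ell\|^2\le F(X_k-X_\ell)\quad\text{for all }k,\ell,\qquad\quad\sum_{k,\ell}F(X_k-X_\ell)\le24\sum_{k,\ell}\|z_k-z_\ell\|^2.$$

Consequently, (1) holds with $C=24$.

*Proof.* The last assertion follows from (2) and the Euclidean Poincaré inequality. We obtain (2) in four steps: a reduction to one hook function, a Lipschitz bound for the Cayley transform, the choice of a balanced position, and the definition of the vectors.

*Step 1:* Replacing each $X_k$ by its dilation $\widehat X_k:=\begin{bmatrix}0&X_k\\X_k^*&0\end{bmatrix}$ doubles every $F(X_k-X_\ell)$, so we may assume that the $X_k$ are Hermitian. For $t>0$, set

$$(3)\qquad H_t(M):=\sum_i\min\{t,\sigma_i(M)^2\}=\min_L\big\{t\operatorname{rank}(L)+\|M-L\|_2^2\big\},$$

where the equality comes from the Eckart–Young theorem.

On any finite set of matrices, $F$ is a nonnegative combination of the $H_t$. Indeed, let $0=t_0<t_1<\cdots<t_m$ include all their squared singular values. The function $g(s):=f(\sqrt s)$ is concave and nonnegative on $\mathbb R_+$, so its chord slopes on the intervals $[t_{j-1},t_j]$ satisfy $\alpha_1\ge\cdots\ge\alpha_m\ge\alpha_{m+1}:=0$. Moreover, $g(s)=\sum_j(\alpha_j-\alpha_{j+1})\min\{t_j,s\}$ for $s\in\{t_0,\dots,t_m\}$.

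Property (2) passes to nonnegative combinations by concatenating rescaled vectors. Since $H_t(M)=tH_1(M/\sqrt t)$, it is enough to treat $H:=H_1$. From (3), we record that

$$(4)\qquad H(M+L)\le H(M)+\operatorname{rank}(L),\qquad H(M+M')\le2H(M)+2H(M'),\qquad H(SMS')\le H(M),$$

where $S,S'$ are contractions.

*Step 2:* The Cayley transform of a Hermitian matrix $A$ is the unitary matrix

$$\kappa(A):=2(I-\mathrm iA)^{-1}-I=(I-A^2+2\mathrm iA)(I+A^2)^{-1}.$$

For Hermitian $A,B$, we have $\kappa(A)-\kappa(B)=2\mathrm i(I-\mathrm iA)^{-1}(A-B)(I-\mathrm iB)^{-1}$. Both inverses are contractions, so the $i$th singular value of this difference is at most $2\sigma_i(A-B)$. It is also at most $2$. Hence

$$(5)\qquad\|\kappa(A)-\kappa(B)\|_2^2\le4H(A-B).$$

*Step 3:* Let $\mathcal B$ be an algebra of square complex matrices that contains $I$ and is closed under adjoints, and let $\Pi$ be the orthogonal projection onto $\mathcal B$. We claim that, for every Hermitian $X$, there are a Hermitian $Y\in\mathcal B$ and an $S\in\mathcal B$ with $0\prec S\preceq I$ such that

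$$(6)\qquad H(X-Y)\le3\,\|W-\Pi W\|_2^2,\qquad W:=\kappa\big(S(X-Y)S\big).$$

To find them, we minimize

$$J(Y,K):=\log\det\big(I+(K(X-Y))^2\big)-\log\det K$$

over Hermitian $Y,K\in\mathcal B$ with $0\prec K\preceq I$. Put $S:=K^{1/2}\in\mathcal B$ and $A:=S(X-Y)S$. The matrix $K(X-Y)$ is similar to $A$, so both terms of $J$ are nonnegative. Thus $J\le b$ forces $K\succeq e^{-b}I$ and $\sigma_1(A)^2\le e^b$, which bounds $Y$. The sublevel sets are therefore compact, and we may fix a minimizer $(Y,K)$.

Let $Z\in\mathcal B$ be Hermitian. Replacing $Y$ by $Y+\varepsilon S^{-1}ZS^{-1}$ replaces $A$ by $A-\varepsilon Z$. Differentiating at $\varepsilon=0$ gives $\operatorname{tr}(ZA(I+A^2)^{-1})=0$. Hence $\Pi[A(I+A^2)^{-1}]=0$, and

$$\Lambda:=\Pi W=\Pi\big[(I-A^2)(I+A^2)^{-1}\big]$$

is a Hermitian element of $\mathcal B$. It satisfies

$$(7)\qquad\operatorname{tr}\big(Z(I-\Lambda)\big)=2\operatorname{tr}\big(ZA^2(I+A^2)^{-1}\big).$$

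Taking for $Z$ the spectral projections of $\Lambda$, which lie in $\mathcal B$, we obtain $\Lambda\preceq I$.

Next, replace $K$ by $K_\varepsilon:=S(I-\varepsilon Z)S$. The matrix $K_\varepsilon(X-Y)$ is similar to $(I-\varepsilon Z)A$, so

$$\frac{d}{d\varepsilon}J(Y,K_\varepsilon)\Big|_{\varepsilon=0}=-2\operatorname{tr}\big(ZA^2(I+A^2)^{-1}\big)+\operatorname{tr}(Z)=\operatorname{tr}(Z\Lambda).$$

This derivative is nonnegative whenever $K_\varepsilon$ is feasible for small $\varepsilon>0$. That is the case if $Z\succeq0$, whence $\Lambda\succeq0$. It is also the case if $Z=I-K^{-1}$, for which $K_\varepsilon=(1-\varepsilon)K+\varepsilon I$, whence $\operatorname{tr}((K^{-1}-I)\Lambda)\le0$. Both factors being positive semidefinite, their product vanishes. Therefore

$$\operatorname{rank}(I-S)=\operatorname{rank}(K^{-1}-I)\le\dim\ker\Lambda\le\operatorname{tr}(I-\Lambda).$$

By (7) with $Z=I$ and by $\min\{1,s\}\le2s/(1+s)$, we also have $H(A)\le\operatorname{tr}(I-\Lambda)$. Finally,

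$$X-Y=A+(I-S)(X-Y)+S(X-Y)(I-S).$$

Using (4), the bounds $0\preceq\Lambda\preceq I$, and the unitarity of $W$, we arrive at

$$H(X-Y)\le H(A)+2\operatorname{rank}(I-S)\le3\operatorname{tr}(I-\Lambda)\le3\operatorname{tr}(I-\Lambda^2)=3\big(\|W\|_2^2-\|\Pi W\|_2^2\big).$$

This is (6).

*Step 4:* Apply Step 3 to $\operatorname{diag}(X_1,\dots,X_N)$ and to the algebra of all matrices $\operatorname{diag}(Z,\dots,Z)$. We obtain a Hermitian $Y$ and a positive contraction $S$ such that the matrices $z_k:=\frac12\kappa(S(X_k-Y)S)$, with mean $\bar z$, satisfy

$$\sum_kH(X_k-Y)\le12\sum_k\|z_k-\bar z\|_2^2=\frac6N\sum_{k,\ell}\|z_k-z_\ell\|_2^2.$$

By (4), $\sum_{k,\ell}H(X_k-X_\ell)\le4N\sum_kH(X_k-Y)$, which gives the second part of (2). By (5) and (4), $\|z_k-z_\ell\|_2^2\le H(S(X_k-X_\ell)S)\le H(X_k-X_\ell)$, which is the first part. □

The class of functions is essentially the largest possible. Suppose that a nondecreasing $f$ with $f(0)=0$ satisfies (1) for real numbers, with some constant. Test it on $X_k=kx$ and on the random walk along a path, whose gap has order $N^{-2}$. This yields $f(\lambda x)\le C'\lambda^2f(x)$ for all $\lambda\ge1$. Then $f$ is within constant factors of the admissible function equal to $\inf_{y>0}(1+x^2/y^2)f(y)$ for $x>0$. Thus, such an $f$ satisfies (1) for matrices of all sizes, with some constant, if and only if it does so for scalars.

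Step 3 also yields a fully noncommutative statement, in which a single approximant serves all penalties at once.

**Theorem 2.** Let $U_1,\dots,U_d\in\mathbb C^{n\times n}$ be unitary, and let $\mathcal B$ be the algebra of matrices commuting with all of them. Suppose that

$$(8)\qquad\min_{Y\in\mathcal B}\|X-Y\|_2^2\le c\sum_{j=1}^d\|U_jX-XU_j\|_2^2\qquad\text{for all }X\in\mathbb C^{n\times n}.$$

Then, for every $X\in\mathbb C^{n\times n}$, there exists $Y\in\mathcal B$ such that

$$F(X-Y)\le5000\,c\sum_{j=1}^dF(U_jX-XU_j)\qquad\text{for all admissible }f.$$

*Proof.* We first treat each $H_t$ separately, and then remove the dependence of $Y$ on $t$.

*Step 1:* The commutant of the matrices $V_j:=\operatorname{diag}(U_j,U_j)$ consists of the $2\times2$ block matrices with blocks in $\mathcal B$. It is closed under adjoints, and (8) extends to it block by block. Apply (6) to this algebra and to the dilation $\widehat X$, obtaining $Y$, $S$, and $W$. Since $V_jWV_j^*=\kappa(S(V_j\widehat XV_j^*-Y)S)$, (5) and (4) give

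$$\|V_jW-WV_j\|_2^2\le4H(V_j\widehat XV_j^*-\widehat X)=8H(U_jX-XU_j).$$

Hence $H(\widehat X-Y)\le24c\sum_jH(U_jX-XU_j)$. Passing to the upper-right block by (4) and rescaling, we conclude that

$$(9)\qquad\inf_{Z\in\mathcal B}H_t(X-Z)\le24\,c\sum_jH_t(U_jX-XU_j)\qquad\text{for all }t>0.$$

*Step 2:* Let $\tau_r(M)$ be the Frobenius distance from $M$ to the matrices of rank at most $r$. We claim that some $Y\in\mathcal B$ satisfies

$$(10)\qquad\tau_{18r}(X-Y)\le14\,\tau_r(X-Z)\qquad\text{for all }Z\in\mathcal B\text{ and all integers }r\ge0.$$

Since $H_t(M)=\min_r\{rt+\tau_r(M)^2\}$, this gives $H_t(X-Y)\le196\,H_t(X-Z)$ for all $t$ and $Z$. The theorem then follows from (9) and the hook decomposition of $F$, as $196\cdot24<5000$.

To prove (10), we use a discretization familiar from real interpolation [5]. Fix $\varepsilon>0$. Set $e(r):=\varepsilon+\inf_{Z\in\mathcal B}\tau_r(X-Z)$ for $r<n$, and $e(r):=0$ for $r\ge n$. Starting from $r_0=0$, let $r_{j+1}$ be the smallest integer $r\ge2r_j$ with $e(r)\le e(r_j)/2$, and stop at the first $r_m\ge n$. Write $e_j:=e(r_j)$ and choose $Z_j\in\mathcal B$ with $\tau_{r_j}(X-Z_j)\le e_j$.

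For $j<m$, put $D:=Z_{j+1}-Z_j$ and $s:=2r_{j+1}$, so that $\tau_s(D)\le e_j+e_{j+1}\le3e_j/2$. Split $D=L_j+R_j$, where $L_j$ retains the singular values larger than $\theta:=\sigma_{2s+1}(D)$, with $\theta=0$ if $2s+1>n$. Both parts lie in $\mathcal B$, because $L_j$ is $D$ times a spectral projection of $D^*D$. Moreover,

$$\operatorname{rank}(L_j)\le4r_{j+1},\qquad\|R_j\|_2^2\le s\theta^2+\tau_s(D)^2\le2\tau_s(D)^2\le9e_j^2.$$

Define $Y:=Z_0+\sum_{j<m}R_j$. For $0\le k\le m$, we have $Z_k-Y=\sum_{j<k}L_j-\sum_{k\le j<m}R_j$. The first sum has rank at most $8r_k$ and the second has Frobenius norm at most $6e_k$. Hence

$$\tau_{9r_k}(X-Y)\le7e_k.$$

Given $r<n$, choose $k$ with $r_k\le r<r_{k+1}$. If $e(r)>e_k/2$, we use this bound with index $k$. Otherwise, the minimality of $r_{k+1}$ forces $r_{k+1}=2r_k\le2r$, and we use it with index $k+1$. In both cases, $\tau_{18r}(X-Y)\le14e(r)$. The case $r=0$ shows that $Y$ stays bounded as $\varepsilon\to0$, and any limit point satisfies (10). □

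For example, let the $U_j$ represent fixed generators of a group with Kazhdan's property (T). Then (8) holds with the same $c$ for all finite-dimensional unitary representations, irreducible or not. So a matrix whose commutators with the generators have rank at most $r$ is within rank $\mathcal O(r)$ of a matrix commuting with the whole group.

We turn to consequences of Theorem 1. Recall that a map between metric spaces has distortion at most $D$ if, after rescaling, it multiplies every distance by a factor between $1$ and $D$.

**Corollary 3.** (a) For matrices over a field $\mathbb F$ and for $F=\operatorname{rank}$, inequality (1) holds with a constant independent of $n_1$, $n_2$, $N$, and $P$ if and only if $\mathbb F$ has characteristic zero.

(b) Let $f:\mathbb R_+\to\mathbb R_+$ be concave and nonzero, with $f(0)=0$. The worst-case distortion needed to embed an $N$-point metric space into complex matrices of unrestricted size, with the distance $F(X-Y)$, has order $\log N$. The implied constants do not depend on $f$.

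*Proof.* (a) In characteristic zero, the entries of finitely many matrices generate a field that embeds into $\mathbb C$, so Theorem 1 applies. In characteristic $p$, consider the walk on $\mathbb F_p^{n\times n}$ that adds $uv^\top$, with $u,v\in\mathbb F_p^n$ independent and uniform (compare [6]). The character $X\mapsto\exp(2\pi\mathrm i\operatorname{tr}(\Theta^\top X)/p)$ is an eigenfunction with eigenvalue $\mathbb P(\Theta v=0)=p^{-\operatorname{rank}(\Theta)}$, so $\gamma\ge1/2$. The average rank is at least $n/2$, because $\operatorname{rank}(X)+\operatorname{rank}(X+I)\ge n$. Thus (1) forces $C\ge n/4$.

(b) The lower bound is the argument of [13]: apply (1) to a bounded-degree expander, whose average distance has order $\log N$. For the upper bound, Bourgain's theorem [4] embeds every $N$-point metric space into $\ell_1$ with distortion $\mathcal O(\log N)$. Finite subsets of $\ell_1$ embed into Hamming cubes with distortion arbitrarily close to $1$. On diagonal $0/1$ matrices, $F(X-Y)$ is $f(1)$ times the Hamming distance. □

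The next consequence concerns the recovery of a family of matrices from relative measurements. The errors may be arbitrarily large, provided that they are small as measured by $F$, for instance of low rank.

**Corollary 4.** Let $f:\mathbb R_+\to\mathbb R_+$ be concave with $f(0)=0$. Consider a regular graph on $N$ vertices whose random walk has gap $\gamma>0$, and orient its edge set $\mathcal E$ arbitrarily. Suppose that complex matrices $X_k$ are observed through $Y_{k\ell}=X_k-X_\ell+E_{k\ell}$ for $(k,\ell)\in\mathcal E$. If $(Z_k)$ minimizes $\sum_{\mathcal E}F(Y_{k\ell}-Z_k+Z_\ell)$, then there is a common offset $X_0$ such that

$$\frac1N\sum_{k=1}^NF(Z_k-X_k-X_0)\le\frac{48}{\gamma\,|\mathcal E|}\sum_{(k,\ell)\in\mathcal E}F(E_{k\ell}).$$

*Proof.* Put $D_k:=Z_k-X_k$. The triangle inequality and comparison with the candidate $(X_k)$ give $\sum_{\mathcal E}F(D_k-D_\ell)\le2\sum_{\mathcal E}F(E_{k\ell})$. Apply (1) to the $D_k$, and let $X_0$ be the $D_\ell$ that minimizes $\sum_kF(D_k-D_\ell)$. □

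The lower bound on $\|z_k-z_\ell\|$ in (2) holds only on average. One might hope to reproduce all rank distances with the nuclear norm after a suitable nonlinear lifting. The next result shows that no lifting improves by more than a constant factor on the distortion $n$ obtained by making all points equidistant.

**Theorem 5.** There is an absolute constant $C_1$ and, for every $n$, a finite set $\mathcal X\subset\mathbb Z^{n\times n}$ with the following property. If $\Phi$ maps $\mathcal X$ to complex matrices of any size and $\|\Phi(X)-\Phi(Y)\|_1\le\operatorname{rank}(X-Y)$ on $\mathcal X$, then there are $X,Y\in\mathcal X$ with $X-Y=I$ and $\|\Phi(X)-\Phi(Y)\|_1\le C_1$.

*Proof.* Define the Mazur map on singular value decompositions by $\mu(U\Sigma V^*):=U\Sigma^{1/2}V^*$. By [19] and homogeneity, there is an absolute constant $C_0$ such that

$$(11)\qquad\begin{aligned}\|\mu(M)-\mu(M')\|_2^2&\le C_0\|M-M'\|_1,\\ \|M-M'\|_1&\le C_0\|\mu(M)-\mu(M')\|_2\big(\|\mu(M)\|_2+\|\mu(M')\|_2\big).\end{aligned}$$

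Take $C_1>256C_0^3$. Suppose that, for every $Q$, some map $\Phi_Q$ violates the statement on $\{1,\dots,Q\}^{n\times n}$. Extend $\Phi_Q$ periodically to $\mathbb Z^{n\times n}$. Its range has diameter at most $n$. With $X$ uniform modulo $Q$ and $\Delta_M\Phi(X):=\Phi(X+M)-\Phi(X)$, set

$$\delta(M):=\limsup_{Q\to\infty}\mathbb E\|\Delta_M\Phi_Q(X)\|_1,\qquad\rho:=\sup_{M\in\mathbb Z^{n\times n}}\delta(M).$$

For fixed $M$, the probability that $X+M$ wraps around tends to $0$. Hence $\delta(M)\le\operatorname{rank}(M)$ and $C_1\le\delta(I)\le\rho\le n$. We will reach a contradiction by showing that $\rho\le256C_0^3$. Fix a nonzero $A\in\mathbb Z^{n\times n}$ and $\varepsilon>0$, and write $|A|:=\sum_{i,j}|A_{ij}|$.

*Step 1:* Let $R:=m\,ab^\top$, where $a,b\in\{0,1\}^n$ and $m\in\{1,\dots,L\}$ are independent and uniform, and $L\ge4|A|/\varepsilon$. We claim that every character $\chi$ of $\mathbb Z^{n\times n}$ satisfies

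$$(12)\qquad|1-\chi(A)|^2\le\varepsilon^2+64\,\mathbb E|1-\chi(R)|^2.$$

We may assume that $|1-\chi(A)|>\varepsilon$. Then some $\zeta:=\chi(e_ie_j^\top)$ has $|1-\zeta|>\varepsilon/|A|$. Thus $|\mathbb E\zeta^m|\le2/(L|1-\zeta|)\le1/2$, and so $\mathbb E|1-\zeta^m|^2\ge1$.

On the other hand, $m\,e_ie_j^\top$ is a signed sum of the four values that $R$ takes when only $a_i$ and $b_j$ vary. Hence $\mathbb E|1-\zeta^m|^2\le16\,\mathbb E|1-\chi(R)|^2$. The right-hand side of (12) is therefore at least $4$, which proves the claim.

*Step 2:* Let $B$ be uniform on a box of $\mathbb Z^{n\times n}$, chosen independently of $Q$. We take the box so large that the laws of $B$ and $B+M$ are within $\varepsilon/n$ in $\ell_1$, both for $M=A$ and for every value $M$ of $R$. Define

$$\Phi'(X):=\Phi_Q(X)-\mathbb E_B\Phi_Q(X+B),\qquad\Psi:=\mu\circ\Phi'.$$

For those $M$, we have $\|\Delta_M\Phi'-\Delta_M\Phi_Q\|_1\le\varepsilon$ pointwise. Moreover, $\|\Psi\|_2^2=\|\Phi'\|_1$, so $\limsup_Q\mathbb E\|\Psi\|_2^2\le\rho$. Parseval's identity modulo $Q$, (12), and the first part of (11) give

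$$\limsup_Q\mathbb E\|\Delta_A\Psi\|_2^2\le\limsup_Q\big(\varepsilon^2\,\mathbb E\|\Psi\|_2^2+64\,\mathbb E\|\Delta_R\Psi\|_2^2\big)\le\varepsilon^2\rho+64C_0(1+\varepsilon).$$

The second part of (11) and the Cauchy–Schwarz inequality now yield

$$\delta(A)\le\varepsilon+2C_0\sqrt\rho\,\sqrt{\varepsilon^2\rho+64C_0(1+\varepsilon)}.$$

Letting $\varepsilon\to0$ and taking the supremum over $A$, we get $\rho\le16C_0^{3/2}\sqrt\rho$, as required. □

An exact representation does exist for the rank and for Schatten quasinorms if the target is allowed to be curved. A *Hadamard space* is a complete metric space in which any two points $x,y$ have a midpoint $w$ satisfying

$$\mathsf d(z,w)^2\le\tfrac12\mathsf d(z,x)^2+\tfrac12\mathsf d(z,y)^2-\tfrac14\mathsf d(x,y)^2\qquad\text{for all }z.$$

The following is a matrix counterpart of Schoenberg's theorem [21], according to which $\|x-y\|_q^{q/2}$ is a Hilbertian distance on vectors for $0<q\le2$.

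**Theorem 6.** Let $F$ be either $\|\cdot\|_q^q$ on $\mathbb C^{n_1\times n_2}$ with $0<q<2$, or the rank on $\mathbb F^{n_1\times n_2}$ for an arbitrary field $\mathbb F$. There is a map $\iota$ into a Hadamard space such that

$$\mathsf d(\iota(X),\iota(Y))^2=F(X-Y)\qquad\text{for all }X,Y.$$

*Proof.* Put $n:=n_1+n_2$ and $G(X):=\begin{bmatrix}I&X\\0&I\end{bmatrix}$, so that $G(Y)^{-1}G(X)=G(X-Y)$.

In the first case, we use the positive definite $n\times n$ matrices with the distance $\mathsf d_0(A,B):=\|\log(B^{-1/2}AB^{-1/2})\|_2$. They form a Hadamard space on which congruences act isometrically [3, Chapter 6]. A singular value decomposition of $X-Y$ splits $G(2(X-Y))$ into an identity block and blocks $\begin{bmatrix}1&2\sigma_i\\0&1\end{bmatrix}$. The latter have singular values $\sqrt{1+\sigma_i^2}\pm\sigma_i=e^{\pm\operatorname{arcsinh}\sigma_i}$. With $T(X):=G(2X)G(2X)^*$, it follows that

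$$\mathsf d_0(T(X),T(Y))^2=8\sum_i\operatorname{arcsinh}^2\big(\sigma_i(X-Y)\big).$$

The constant $c_q:=8\int_0^\infty\operatorname{arcsinh}^2(s)\,s^{-q-1}ds$ is finite because $0<q<2$. A change of variables gives

$$\frac1{c_q}\int_0^\infty\mathsf d_0\big(T(sX),T(sY)\big)^2\,\frac{ds}{s^{q+1}}=\|X-Y\|_q^q.$$

We thus take $\iota(X):=(s\mapsto T(sX))$ in the $L_2$-space of maps at finite distance from the constant map $I$. This is again a Hadamard space, with midpoints taken pointwise [22, Section 3].

In the second case, let $\mathcal R:=\mathbb F[[\varpi]]$ be the ring of formal power series and $\mathbb K$ its field of fractions. The Bruhat–Tits building of $\mathrm{SL}_n(\mathbb K)$ is a Hadamard space [1, Sections 6.9 and 11.2]. Its vertices are the homothety classes of lattices in $\mathbb K^n$, and $\mathrm{GL}_n(\mathbb K)$ acts on it isometrically. We normalize it so that the classes of $\mathcal R^n$ and $\operatorname{diag}(\varpi^{a_i})\mathcal R^n$ are at squared distance $\frac12\sum_ia_i^2$ when $\sum_ia_i=0$.

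Let $\iota(X)$ be the class of $G(\varpi^{-1}X)\mathcal R^n$. Row and column operations over $\mathbb F$ split $G(\varpi^{-1}(X-Y))$ into an identity block and $\operatorname{rank}(X-Y)$ blocks $\begin{bmatrix}1&\varpi^{-1}\\0&1\end{bmatrix}$. Each of these has Smith form $\operatorname{diag}(\varpi^{-1},\varpi)$, so each contributes $1$ to the squared distance. □

Eskenazis, Mendel, and Naor [7] proved that Hadamard spaces have sharp metric cotype 2 in the sense of [16]. Precisely, there is an absolute constant $C_2$ such that, for every even $m$ and every family $(x_u)$ in a Hadamard space indexed by $(\mathbb Z/2m\mathbb Z)^d$,

$$\sum_{j=1}^d\mathbb E\,\mathsf d(x_{u+me_j},x_u)^2\le C_2(m^2+d)\,\mathbb E\,\mathsf d(x_{u+\eta},x_u)^2,$$

where $u$ and $\eta\in\{-1,1\}^d$ are independent and uniform. For the penalties of Theorem 6, we deduce that

$$(13)\qquad\sum_{j=1}^d\mathbb E\,F(X_{u+me_j}-X_u)\le C_2(m^2+d)\,\mathbb E\,F(X_{u+\eta}-X_u).$$

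The metric cotype of the nuclear norm is the subject of the recent preprint [11]. Inequality (13) covers all $0<q<2$, and the rank over every field, with one constant. Taking $d=m^2$ shows that $(\mathbb Z/2m\mathbb Z)^d$ with its $\ell_\infty$-distance needs distortion at least $m/(2C_2)$ in any rank metric. So even in positive characteristic, where (1) fails, rank distances cannot reproduce all finite metric spaces with bounded distortion. We do not know whether (13) holds for every concave $f$. By the hook decomposition, it would suffice to prove it for $f(x)=\min\{1,x\}$.

**References**

[1] P. Abramenko and K. S. Brown. Buildings: Theory and Applications. Springer, 2008.

[2] K. Audenaert. A generalisation of Mirsky's singular value inequalities. arXiv preprint arXiv:1410.4941, 2014.

[3] R. Bhatia. Positive Definite Matrices. Princeton University Press, 2007.

[4] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. Israel Journal of Mathematics 52, 46–52, 1985.

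[5] Yu. A. Brudnyi and N. Ya. Krugljak. Interpolation Functors and Interpolation Spaces I. North-Holland, 1991.

[6] P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. Journal of Combinatorial Theory A 25, 226–241, 1978.

[7] A. Eskenazis, M. Mendel, and A. Naor. Nonpositive curvature is not coarsely universal. Inventiones Mathematicae 217, 833–886, 2019.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. Journal of Computer and System Sciences 65, 612–625, 2002.

[9] S. Foucart. Concave Mirsky inequality and low-rank recovery. SIAM Journal on Matrix Analysis and Applications 39, 99–103, 2018.

[10] M. Gromov. Random walk in random groups. Geometric and Functional Analysis 13, 73–146, 2003.

[11] Y. Jiao, S. Luo, and L. Wu. The sharp scale inequality for the Schatten trace class. arXiv preprint arXiv:2610.21445, 2026.

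[12] J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. Annals of Statistics 19, 2102–2119, 1991.

[13] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. Combinatorica 15, 215–245, 1995.

[14] A. Lubotzky and E. Zelmanov. Dimension expanders. Journal of Algebra 319, 730–738, 2008.

[15] J. Matoušek. On embedding expanders into $\ell_p$ spaces. Israel Journal of Mathematics 102, 189–197, 1997.

[16] M. Mendel and A. Naor. Metric cotype. Annals of Mathematics 168, 247–298, 2008.

[17] A. Naor. An average John theorem. Geometry & Topology 25, 1631–1717, 2021.

[18] N. Ozawa. A note on non-amenability of $\mathcal B(\ell_p)$ for $p=1,2$. International Journal of Mathematics 15, 557–565, 2004.

[19] É. Ricard. Hölder estimates for the noncommutative Mazur maps. Archiv der Mathematik 104, 37–45, 2015.

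[20] É. Ricard. Fractional powers on noncommutative $L_p$ for $p<1$. Advances in Mathematics 333, 194–211, 2018.

[21] I. J. Schoenberg. Metric spaces and positive definite functions. Transactions of the American Mathematical Society 44, 522–536, 1938.

[22] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. Contemporary Mathematics 338, 357–390, 2003.

[23] M.-T. Wang. Generalized harmonic maps and representations of discrete groups. Communications in Analysis and Geometry 8, 545–563, 2000.
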